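# The Worst-Case Rank Limit of Tensor Low-Rank Representation: An Exponential Dictionary Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tensor low-rank representation (TLRR) uses a dictionary to recover a low-rank $n_1\times n_2\times n_3$ tensor from gross errors. This article determines how much the dictionary can be guaranteed to help. Entries are corrupted independently at a fixed rate $\rho<1/2$, with arbitrary magnitudes and with signs fixed in advance. The dictionary is also fixed in advance, spans the data, has unit nonzero singular values, and has leverage scores at most $\nu$. In the worst case over such dictionaries, signs and incoherent data, the largest tubal rank that TLRR recovers with its best regularization parameter is

$$\sqrt{\min(n_1,n_2)/n_3}\;\big(4\rho(1-\rho)\big)^{-1/(4\nu)},$$

up to rounding and factors polynomial in $\nu$. This holds when $\min(n_1,n_2)\ge C\log(n_1n_2n_3)$, until the rank is full up to logarithmic factors. The gain is thus exponential in $1/\nu$, and its exponent is determined exactly. Every such dictionary achieves the exponent, and a repetition code shows that it cannot be improved. The same example refutes the published recovery theorem for TLRR, for every value of the regularization parameter.

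**Index Terms**—Tensor low-rank representation, exact recovery, lower bound, leverage score, repetition code

## 1 Introduction

This paper asks how much a dictionary can contribute to the exact recovery of corrupted tensor data. We observe

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$

where $\mathcal L_0$ has tubal rank $r$ and $\mathcal E_0$ is supported on a random fraction $\rho$ of the entries. Given a dictionary $\mathcal A$ that spans the clean samples, the tensor low-rank representation (TLRR) of Zhou, Lu, Feng, Lin and Yan [1] solves

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal A*\mathcal Z+\mathcal E.\tag{2}$$

Put $n_{(1)}=\max(n_1,n_2)$, $n_{(2)}=\min(n_1,n_2)$ and $N=n_1n_2n_3$. For perfectly incoherent data, Theorem 3 of [1] asserts that $\lambda=1/\sqrt{n_{(1)}n_3}$ gives exact recovery up to a rank of order $n_{(2)}/(n_3\log N)$. The largest leverage score $\nu$ of the dictionary enters that theorem linearly, as a discount on one incoherence parameter.

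We find a different law. For dictionaries with unit nonzero singular values and error signs fixed in advance, the worst-case limit is governed by

$$R=\sqrt{\frac{n_{(2)}}{n_3}}\;e^{D/(2\nu)},\qquad D=\frac12\log\frac1{4\rho(1-\rho)}.\tag{3}$$

The reason is easiest to see for a dictionary that repeats each coordinate $1/\nu$ times. A majority vote over the copies fails with probability about $q=e^{-D/\nu}$. The nuclear norm then faces corruption at rate $q$ instead of $\rho$, so $\lambda$ can be raised by a factor of about $q^{-1/2}$. The recoverable rank rises in proportion. A general dictionary has no groups over which to vote. Our main task is to prove that it nevertheless does as well, with no loss in the exponent.

Our contributions, all for a fixed $\rho<1/2$, are as follows.

1) We construct a dictionary and incoherent data on which TLRR fails for all $\lambda$ once $r>C\nu^{-5/4}R$, whenever such a rank fits in the dimensions (Theorem 1). This disproves Theorem 3 of [1] (Corollary 1).

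2) We prove a recovery guarantee for every fixed dictionary that spans the data (Theorem 2). With unit nonzero singular values, fixed signs and incoherent data, it reaches rank $c\min\{\nu^2R,\ \nu^4n_{(2)}/\log N\}$.

3) Together these results give the exact exponent of the worst-case rank (Theorem 3). For $n\times n$ matrices and $\nu=1/(\kappa\log n)$, that rank is $n^{\min\{1,(1+\kappa D)/2\}+o(1)}$.

All proofs are in the supplementary material at the end.

## 2 Related Work

Robust PCA [2] and its tensor version R-TPCA [3] are the case $\mathcal A=\mathcal I$ of (2). Their guarantees assume joint incoherence, which restricts block-diagonal $n\times n$ data to rank at most about $\sqrt n$. Chen [4] showed, under the planted clique conjecture, that polynomial-time matrix decomposition cannot dispense with this assumption. Failure of the convex program on small diagonal blocks is also known from graph clustering [5]. Our example adapts these block-diagonal data, and its case $\mathcal A=\mathcal I$, $n_3=1$ is essentially known. The idea of adapting $\lambda$ to the corruption rate appears in [6].

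The closest earlier work on dictionaries is that of Liu and Li [7], which [1] extends. It treats matrices with $\nu\lesssim1/\log n_{(1)}$. Chiang, Hsieh and Dhillon [8] analyze robust PCA with row and column features. For completion with known subspaces, the sampling rate in [4, Theorem 2] improves linearly in the leverage, up to logarithms. To our knowledge, no earlier result gives a gain exponential in $1/\nu$, or a matching limit.

Our proof uses a one-sided variant of the contraction principle [9], Hoeffding's exponential moment comparison [10], the Maurey–Pisier inequality [11], and the norm bound of Bandeira and van Handel [12]. The monotonicity argument in Lemma 5 is of the kind used for the Kearns–Saul inequality [13]. The picture of an inner code that thins out errors for an outer decoder comes from concatenated codes [14].

## 3 Notations and Preliminaries

### 3.1 Notations

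We use the t-product $*$ as in [1], [3]. Write $\bar B^{(f)}$, $f=1,\dots,n_3$, for the frontal slices of the discrete Fourier transform of $\mathcal B$ along its third mode. The product, the conjugate transpose $\mathcal B^*$ and the pseudo-inverse $\mathcal B^\dagger$ act on these Fourier slices separately.

Throughout, $N\ge2$, $\nu\in(0,1]$, and $\rho\in(0,1/2)$ is fixed. Positive constants $c,C,C_0,\dots$ depend only on $\rho$. Unnumbered constants may change from line to line.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\Vert\mathcal B\Vert$ | $\max_f\Vert\bar B^{(f)}\Vert$ |
| $\Vert\mathcal B\Vert_*$ | $n_3^{-1}\sum_f\Vert\bar B^{(f)}\Vert_*$ |
| $\Vert\cdot\Vert_1,\ \Vert\cdot\Vert_\infty,\ \Vert\cdot\Vert_F$ | entrywise norms |
| $\mathrm{rank}_t(\mathcal B)$ | $\max_f\mathrm{rank}\,\bar B^{(f)}$ |
| $\mathrm{pol}(\mathcal B)$ | $\mathcal B$ with all nonzero singular values of its Fourier slices set to 1 |
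| $[M]$ | tensor with first frontal slice $M$ and zeros elsewhere |
| $a=(i,j,k)$ | index of an entry |
| $\circ$ | entrywise product |
| $x_+$ | $\max(x,0)$ |

The norms $\|\cdot\|$ and $\|\cdot\|_*$ are dual for the entrywise inner product. By Parseval's identity, $\|\mathcal B\|_F^2\le\mathrm{rank}_t(\mathcal B)\|\mathcal B\|^2$. Every Fourier slice of $[M]$ equals $M$.

### 3.2 Preliminaries

**Definition 1 (Leverage).** *The leverage of $\mathcal B$ is $\mathrm{lev}(\mathcal B)=\max_i(\mathcal B*\mathcal B^\dagger)_{ii1}$.*

This is the largest diagonal entry of the orthogonal projector $\mathcal H\mapsto\mathcal B*\mathcal B^\dagger*\mathcal H$.

**Definition 2 (Spanning and tight dictionaries).** *A dictionary is a nonzero tensor $\mathcal A\in\mathbb R^{n_1\times n_4\times n_3}$. It spans $\mathcal L_0$ if $\mathcal A*\mathcal A^\dagger*\mathcal L_0=\mathcal L_0$. It is tight if $\mathcal A=\mathrm{pol}(\mathcal A)$.*

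Replacing $\mathcal A$ by $\mathrm{pol}(\mathcal A)$ makes it tight without changing its span or its leverage.

For a spanning dictionary put $\mathcal Z_0=\mathcal A^\dagger*\mathcal L_0$. *Exact recovery* means that $(\mathcal Z_0,\mathcal E_0)$ is the unique minimizer of (2). We will use the fact that

$$\mathcal A*\mathcal Z=\mathcal L_0,\ \ \mathcal Z\ne\mathcal Z_0\quad\Longrightarrow\quad\|\mathcal Z\|_*>\|\mathcal Z_0\|_*.\tag{4}$$

Indeed, $\Delta=\mathcal Z-\mathcal Z_0$ satisfies $\mathcal Z^**\mathcal Z=\mathcal Z_0^**\mathcal Z_0+\Delta^**\Delta$. So no singular value decreases, and the sum of their squares increases.

**Definition 3 (Corruption model).** *Fix $\mathcal A$, $\mathcal L_0$ and a sign tensor $\mathcal S\in\{\pm1\}^{n_1\times n_2\times n_3}$. Draw independent Bernoulli$(\rho)$ variables $\delta_a$, and put $\Omega=\{a:\delta_a=1\}$. An error $\mathcal E_0$ is admissible if it vanishes outside $\Omega$ and $\mathcal S\circ\mathcal E_0\ge0$.*

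The magnitudes of an admissible error may depend on $\Omega$. Finally, we record three known Gaussian inequalities.

**Lemma 1.** *Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$.*

1) *[15, Theorem 5.6] If $F$ is real and $\Lambda$-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF(g)|>u)\le2e^{-u^2/(2\Lambda^2)}$. Hence $\|F(g)\|_{L_p}\le|\mathbb EF(g)|+C\Lambda\sqrt p$ for $p\ge1$.*

2) *[11, Theorem 2.2] If $\Gamma:\mathbb R^N\to\mathbb R^N$ is Lipschitz with Jacobian $\Gamma'$, and $\Psi$ is convex, then*
$$\mathbb E\Psi\big(\Gamma(g)-\mathbb E\Gamma(g)\big)\le\mathbb E\Psi\big(\tfrac\pi2\Gamma'(g)g'\big).$$

3) *[12, Theorem 3.1] Let an $n_1\times n_2$ matrix $X$ have independent centered Gaussian entries. Suppose each variance is at most $\sigma_*^2$, and the variances in each row and each column sum to at most $\sigma^2$. Then $\mathbb E\|X\|\le C(\sigma+\sigma_*\sqrt{\log n_{(2)}})$.*

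## 4 Repetition Dictionaries and the Failure of TLRR

We begin with the example that limits every guarantee stated in terms of leverage.

**Example 1.** Let $b,r$ be positive integers with $rb\le n_1$ and $r\le n_2$. Form $d=\lfloor n_1/b\rfloor$ consecutive groups of $b$ rows. Let $A_b\in\mathbb R^{n_1\times d}$ have the unit-normalized indicators of these groups as its columns. The *repetition dictionary* $[A_b]$ is tight and has leverage $1/b$.

Put $k_1=b\lfloor n_1/(rb)\rfloor$ and $k_2=\lfloor n_2/r\rfloor$. Let the columns of $U\in\mathbb R^{n_1\times r}$ be the unit-normalized indicators of the first $r$ consecutive intervals of length $k_1$. Define $V\in\mathbb R^{n_2\times r}$ in the same way with $k_2$. For any $\mathcal M\in\mathbb R^{r\times r\times n_3}$ with Hermitian positive definite Fourier slices, set

$$\mathcal L_0=[U]*\mathcal M*[V]^*.$$

Then $[A_b]$ spans $\mathcal L_0$, the tubal rank of $\mathcal L_0$ is $r$, and

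$$\mathrm{pol}(\mathcal L_0)=[UV^T],\qquad\mathrm{lev}(\mathcal L_0)=\frac1{k_1}\le\frac{2r}{n_1},\qquad\mathrm{lev}(\mathcal L_0^*)=\frac1{k_2}\le\frac{2r}{n_2}.$$

The samples lie in $r$ independent tensor subspaces, as in the clustering model of [1]. The data need not be sparse. For instance, suppose $rb\mid n_1$ and $r\mid n_2$, and take $\mathcal M=\sqrt{k_1k_2}\,(\mathcal I+\mathbf 1)$, where $\mathbf 1$ is the all-ones tensor. Then every entry of $\mathcal L_0$ is 1 or 2.

**Theorem 1.** *Let $\mathcal L_0$ be as in Example 1, and put $p_b=\mathbb P(\mathrm{Bin}(b,\rho)>b/2)$.*

1) *Let $\mathcal A$ be any tight dictionary spanning $\mathcal L_0$, and let $\mathcal E_0$ be arbitrary. If $\lambda<r/\sqrt{n_1n_2}$, no minimizer of (2) satisfies $\mathcal A*\mathcal Z=\mathcal L_0$.*

2) *Let $\mathcal A=[A_b]$, and let the events $\{(\mathcal E_0)_a>0\}$ be independent, each with probability $\rho$. Suppose that*
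$$r>2b\sqrt{\frac{n_{(2)}}{p_b\,n_3}}.\tag{5}$$
*Then, with probability at least $1-e^{-n_2/4}$, there is no $\lambda>0$ for which a minimizer of (2) satisfies $\mathcal A*\mathcal Z=\mathcal L_0$.*

*The right side of (5) is at most $Cb^{5/4}e^{Db/2}\sqrt{n_{(2)}/n_3}$.*

The proof is in Section A. A small $\lambda$ moves part of the clean data into the error term. A large $\lambda$ moves wrongly decoded groups into the low-rank term. Under (5), these two ranges cover all $\lambda$.

We now compare with Theorem 3 of [1]. That theorem assumes a spanning dictionary whose Fourier slices have equal ranks, a uniformly random support of size at most $\rho_sN$, and

$$r\le\frac{\rho_r\,n_{(2)}}{\mu^{\mathcal A}\log(n_{(1)}n_3)}.\tag{6}$$

Here $\rho_r,\rho_s$ are constants. When all Fourier slices of $\mathcal L_0$ have rank $r$, the incoherence parameter of [1] is

$$\mu^{\mathcal A}=\frac{n_3}{r}\max\big\{n_1\,\mathrm{lev}(\mathcal L_0),\ n_2\,\mathrm{lev}(\mathcal A)\,\mathrm{lev}(\mathcal L_0^*)\big\}.$$

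**Corollary 1.** *Fix any $\rho_r,\rho_s>0$ and any $b,n_3\ge1$. There are instances with $n_1=n_2\to\infty$ and $\mathcal A=[A_b]$ that satisfy all hypotheses of [1, Theorem 3] and on which, with probability tending to one, exact recovery fails for every $\lambda$.*

Rescaling $\mathcal A$ is equivalent to changing $\lambda$, so no rescaling repairs that theorem. Part 1 of Theorem 1 also contradicts the choice $\lambda=1/\sqrt n$ in [7, Theorem 1]. To see this, take $n_1=n_2=n$, $n_3=1$, $r=n^{2/3}$ and $A=U$.

## 5 TLRR for Exact Recovery with a General Dictionary

This section shows that every dictionary of leverage at most $\nu$ suppresses errors with the exponent of the repetition code.

### 5.1 Incoherence Condition

For a dictionary spanning $\mathcal L_0$, define

$$\alpha=\mathrm{lev}(\mathcal L_0),\qquad\beta=\mathrm{lev}(\mathcal L_0^*),\qquad\gamma=\big\|(\mathcal A^\dagger)^**\mathrm{pol}(\mathcal Z_0)\big\|_\infty.$$

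If $\mathcal A$ is tight, then $\mathcal A^\dagger=\mathcal A^*$ is an isometry on the span of $\mathcal A$. Hence $(\mathcal A^\dagger)^**\mathrm{pol}(\mathcal Z_0)=\mathrm{pol}(\mathcal L_0)$. Let $U_f\Sigma_fV_f^*$ be the compact SVDs of the Fourier slices of $\mathcal L_0$. Fourier inversion and the Cauchy–Schwarz inequality then give

$$\gamma\le\max_{i,j}\frac1{n_3}\sum_f\|U_f^*e_i\|\,\|V_f^*e_j\|\le\sqrt{\alpha\beta}\qquad\text{for tight }\mathcal A.\tag{7}$$

### 5.2 Exact Recovery Guarantee

Put

$$q=e^{-D/\nu},\qquad\tau=\frac{\sqrt{q\,n_{(1)}n_3}}{\nu}+\frac{\log N}{\nu^3}.$$

**Theorem 2.** *Assume the model of Definition 3 and $\log N\le n_{(1)}$. Let $\mathcal A$ span $\mathcal L_0$, with $\|\mathcal A\|\le1$ and $\mathrm{lev}(\mathcal A)\le\nu$. Suppose that $\alpha+\beta\le c\nu^4/\log N$. Then, with probability at least $1-N^{-10}$, exact recovery holds simultaneously for all admissible $\mathcal E_0$ and all $\lambda>0$ with*

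$$C\gamma/\nu\le\lambda\le c/\tau.\tag{8}$$

The ranks of the Fourier slices of $\mathcal A$ need not be equal. The first term of $\tau$ has no logarithmic factor, so the theorem detects the gain even for constant $\nu$. The choice $\lambda=c/\tau$ depends only on the dimensions, $\nu$ and $\rho$.

The proof rests on one inequality. Define

$$\theta=\tfrac12-\rho,\qquad\varepsilon=\theta\nu/10,\qquad\Pi(\mathcal H)=(\mathcal I-\mathcal L_0*\mathcal L_0^\dagger)*\mathcal H*(\mathcal I-\mathcal L_0^\dagger*\mathcal L_0).$$

**Lemma 2.** *Under the assumptions of Theorem 2, with probability at least $1-N^{-10}$, every $\mathcal H$ of the form $\mathcal A*\Delta$ satisfies*

$$\sum_{a\in\Omega}(\mathcal S_a\mathcal H_a)_+\le\big(\tfrac12-\varepsilon\big)\|\mathcal H\|_1+C\tau\|\Pi(\mathcal H)\|_*.\tag{9}$$

To prove it, we project the centered errors onto the span of $\mathcal A$ and clip the entries just below $\theta$. The $\ell_1$ term absorbs the clipped part. What remains has density $O(q)$, and we show that its spectral norm scales as $\sqrt q$ even though its entries are dependent.

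The usual symmetrization cannot be used here, because a constant-factor loss in the clipping level would change the exponent. We instead use a contraction with no loss and a smoothing with relative loss $O(\nu)$. Sections B and C give the details.

## 6 The Rank Limit of TLRR

### 6.1 Matching Bounds

Let $\mathfrak C(r,\nu)$ be the set of pairs $(\mathcal A,\mathcal L_0)$ such that $\mathcal A$ is tight, spans $\mathcal L_0$, and

$$\mathrm{lev}(\mathcal A)\le\nu,\qquad\mathrm{rank}_t(\mathcal L_0)\le r,\qquad\alpha\le2r/n_1,\qquad\beta\le2r/n_2.$$

These sets increase with $r$ and with $\nu$.

Call $r$ *recoverable* if the following holds for every pair in $\mathfrak C(r,\nu)$ and every sign tensor: with probability at least $1/2$, each admissible error admits a $\lambda$ that gives exact recovery. Let $r_\star$ be the largest recoverable integer $r\le n_{(2)}$, or $0$ if there is none.

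**Theorem 3.** *Assume $n_{(2)}\ge C_0\log N$, and let $R$ be as in (3).*

1) *If $R\le\nu^2n_{(2)}/\log N$, then*
$$\lfloor c\,\nu^2R\rfloor\le r_\star\le C\nu^{-5/4}R.$$

2) *Otherwise, $\lfloor c\,n_{(2)}/\log^5N\rfloor\le r_\star\le n_{(2)}$.*

*In particular, let $n_1=n_2=n\to\infty$, $n_3=n^{\zeta+o(1)}$ and $\nu=1/(\kappa\log n)$, with $\zeta\ge0$ and $\kappa>0$ fixed. Then*

$$\frac{\log\max(r_\star,1)}{\log n}\longrightarrow\min\Big\{1,\ \Big(\frac{1-\zeta+\kappa D}{2}\Big)_+\Big\}.\tag{10}$$

The proof is in Section D. The upper bound allows $\lambda$ to be chosen with knowledge of the errors. The lower bounds are attained by a single prescribed $\lambda$, with probability at least $1-N^{-10}$.

### 6.2 Comparison with the Original Guarantee

In the normalization of [1] one always has $\mu^{\mathcal A}\ge n_3$. For incoherent data and $0<\zeta<1$, condition (6) therefore corresponds to the exponent $1-\zeta$, whatever the dictionary. By (10), this exponent is too large when $\kappa D<1-\zeta$. When $\kappa D>1-\zeta$, a retuned TLRR exceeds it, and so gains a power of $n$ in rank.

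For $\zeta>1$, condition (6) admits no positive rank. Yet (10) gives polynomially large rank as soon as $\kappa D>\zeta-1$, and rank $n^{1-o(1)}$ when $\kappa D\ge\zeta+1$.

Retuning $\lambda$ is essential. By part 1 of Theorem 1, the default value $1/\sqrt{n_{(1)}n_3}$ fails on Example 1 whenever $r>\sqrt{n_{(2)}/n_3}$. This happens for every tight spanning dictionary, even in the absence of errors.

## 7 Conclusion

For fixed tight dictionaries, fixed error signs and incoherent data, leverage $\nu$ multiplies the worst-case rank of TLRR by $(4\rho(1-\rho))^{-1/(4\nu)}$, up to factors polynomial in $\nu$, until the rank is nearly full. The repetition code has the worst possible exponent.

We have not determined the polynomial factor. For independent symmetric signs, Theorem 2 applies conditionally and Theorem 1 applies with $\rho/2$ in place of $\rho$. The gain is then still exponential, but the two exponents differ. Theorem 2 does not cover signs or dictionaries that depend on $\Omega$, which includes the two data-driven dictionaries of [1].

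# Supplementary Material

## A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Suppose a minimizer satisfies $\mathcal A*\mathcal Z=\mathcal L_0$. By (4), it is $(\mathcal Z_0,\mathcal E_0)$. First-order optimality gives a tensor $\mathcal Y$ with

$$\|\mathcal Y\|_\infty\le1,\qquad\mathcal Y_a=\mathrm{sign}\big((\mathcal E_0)_a\big)\text{ on the support of }\mathcal E_0,$$

such that $\mathcal W=\lambda\,\mathcal A^**\mathcal Y$ is a subgradient of $\|\cdot\|_*$ at $\mathcal Z_0$. In particular, $\|\mathcal W\|\le1$.

*Part 1.* Every Fourier slice of $\mathcal Z_0$ has rank $r$. So for small $u$ of either sign,

$$\|\mathcal Z_0+u\,\mathrm{pol}(\mathcal Z_0)\|_*=\|\mathcal Z_0\|_*+ur.$$

The subgradient inequality forces $\langle\mathcal W,\mathrm{pol}(\mathcal Z_0)\rangle=r$. By tightness, $\mathcal A*\mathrm{pol}(\mathcal Z_0)=[UV^T]$. Hence

$$r=\lambda\langle\mathcal Y,[UV^T]\rangle\le\lambda\|UV^T\|_1=\lambda r\sqrt{k_1k_2}\le\lambda\sqrt{n_1n_2}.\tag{11}$$

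*Part 2.* A *cell* consists of the $b$ entries $(i,j,k)$ with $j,k$ fixed and $i$ in one group. Call a cell *bad* if more than half of its entries carry positive errors. The number $K$ of bad cells is binomial, with mean

$$m=p_b\,d\,n_2n_3\ge p_bN/(2b).$$

The sum of $\mathcal Y$ over a bad cell is at least 1. The corresponding entry of $\mathcal W$ is therefore at least $\lambda/\sqrt b$. Using (11),

$$\frac{Kr^2}{b\,n_1n_2}\le\frac{K\lambda^2}{b}\le\|\mathcal W\|_F^2\le n_{(2)}.$$

If $K\ge m/2$, this gives $r^2\le4b^2n_{(2)}/(p_bn_3)$, which contradicts (5). The event $K\ge m/2$ does not involve $\lambda$. By Chernoff's bound, it has probability at least $1-e^{-m/8}$.

Since $r^2\le n_{(2)}n_1/b$, condition (5) implies $p_bn_1n_3>4b^3$. Thus $m\ge2n_2$, which gives the stated probability.

For the last assertion, take $j=\lfloor b/2\rfloor+1$. Then $\binom bj\ge c2^b/\sqrt b$ and $\rho^j(1-\rho)^{b-j}\ge\rho\,(\rho(1-\rho))^{b/2}$. Therefore $p_b\ge ce^{-Db}/\sqrt b$. ∎

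**Proof of Corollary 1.** Let $s\to\infty$ through multiples of $b$. Use Example 1 with $n_1=n_2=s^3$ and $r=s^2$. Then $\mu^{\mathcal A}=n_3$, and all Fourier slices of the dictionary are equal. Fix $\rho<1/2$ with $2\rho\le\rho_s$. Both (5) and (6) hold for large $s$.

Place positive errors on a uniformly random set of $\lfloor2\rho N\rfloor$ entries. This set can be coupled to contain a Bernoulli$(\rho)$ set whenever the latter has at most $2\rho N$ elements, which happens with probability tending to one. The event $K\ge m/2$ is increasing in the support, so its probability still tends to one. On this event, the preceding proof excludes every $\lambda$. ∎

## B Proof of Lemma 2

### B.1 Three Comparison Lemmas

The first lemma removes the positive part without loss.

**Lemma 3.** *For nonempty compact $T\subset\mathbb R^N$ and convex nondecreasing $\Psi:\mathbb R\to\mathbb R$,*

$$\mathbb E\Psi\Big(\sup_{x\in T}\sum_a(\delta_a-\rho)(x_a)_+\Big)\le\mathbb E\Psi\Big(\sup_{x\in T}\sum_a(\delta_a-\rho)x_a\Big).$$

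*Proof.* We replace $(x_a)_+$ by $x_a$ one coordinate at a time. Condition on all variables except $\delta_a$, and let $F(x)$ be the sum of the other terms. The function $f(u)=\Psi(\sup_{x\in T}\{F(x)+ux_a\})$ is convex.

Before the replacement, the value is $\max\{f(0),f(1-\rho)\}$ if $\delta_a=1$. It is at most $\min\{f(0),f(-\rho)\}$ if $\delta_a=0$. Its mean is thus at most

$$\max\big\{f(0),\ \rho f(1-\rho)+(1-\rho)f(-\rho)\big\}.$$

By convexity, the second expression attains this maximum. It is exactly the mean after the replacement. ∎

The second lemma replaces a Bernoulli variable by a smooth function of a Gaussian.

**Lemma 4.** *There are a smooth $h:\mathbb R\to[0,1]$ with $|h'|\le\Lambda:=1/(\varepsilon\rho(1-\rho))$, a number $\chi\in[1-\varepsilon,1]$, and a coupling of $g\sim N(0,1)$ with $\delta\sim\mathrm{Bernoulli}(\rho)$, such that*

$$\mathbb E[h(g)-\rho\mid\delta]=\chi(\delta-\rho).$$

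*Proof.* Let $g'$ be an independent standard Gaussian, and let $\Phi$ be its distribution function. Choose $z$ so that $\delta=\mathbf 1\{g-g'/\Lambda>z\}$ has mean $\rho$. Put $h(x)=\Phi(\Lambda(x-z))$, so that $h(g)=\mathbb E[\delta\mid g]$.

Every centered function of $\delta$ has the form $\chi(\delta-\rho)$. For the conditional expectation in the statement,

$$\chi\rho(1-\rho)=\mathbb E[h(g)\delta]-\rho^2=\rho(1-\rho)-\mathbb E\big[h(g)(1-h(g))\big].$$

The Gaussian density is at most 1, and $\int\Phi(1-\Phi)\le\mathbb E|g|\le1$. So the last expectation lies in $[0,1/\Lambda]$. ∎

The third lemma is the source of the exponent. Put $\ell=\log((1-\rho)/\rho)$.

**Lemma 5.** *Let $x_a\in[0,1]$ be independent with mean $\rho$. Suppose $\max_a|w_a|\le\nu$ and $\sum_aw_a^2\le\nu$. Then, for all real $u$,*

$$\mathbb P\Big(\Big|\sum_aw_a(x_a-\rho)\Big|\ge\theta+u\Big)\le2q\,e^{-\ell u/\nu}.$$

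*Proof.* Let $\psi(v)=\log(1-\rho+\rho e^v)-\rho v$. Convexity of the exponential gives $\mathbb Ee^{v(x_a-\rho)}\le e^{\psi(v)}$.

We have $\psi''(v)=\eta(v)(1-\eta(v))$, where $\eta(v)=\rho e^v/(1-\rho+\rho e^v)$ is increasing and $\eta(\ell)=1/2$. So $\psi''$ is nondecreasing on $(-\infty,\ell]$. Since

$$\psi(v)=v^2\int_0^1(1-s)\psi''(sv)\,ds,$$

it follows that $\psi(v)\le v^2\psi(\ell)/\ell^2$ for $|v|\le\ell$. Consequently,

$$\sum_a\psi(\pm\ell w_a/\nu)\le\psi(\ell)/\nu.$$

Markov's inequality bounds each of the two tails by $\exp\{(\psi(\ell)-\ell\theta-\ell u)/\nu\}$. Finally, $\ell\theta-\psi(\ell)=\ell/2-\log(2(1-\rho))=D$. ∎

### B.2 The Main Argument

Identify tensors with vectors in $\mathbb R^N$. Let $P$ be the orthogonal projector $\mathcal H\mapsto\mathcal A*\mathcal A^\dagger*\mathcal H$. Its entries satisfy

$$\sum_{a'}P_{aa'}^2=P_{aa}\le\nu,\qquad|P_{aa'}|\le\sqrt{P_{aa}P_{a'a'}}\le\nu.\tag{12}$$

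Since $\mathrm{tr}\,P\ge1$, we also have $\nu\ge1/N$.

Let $Q=\mathrm{Id}-\Pi$. Then $Q=P_1+P_2-P_1P_2$, where $P_1$ is left multiplication by $\mathcal L_0*\mathcal L_0^\dagger$ and $P_2$ is right multiplication by $\mathcal L_0^\dagger*\mathcal L_0$. These are commuting orthogonal projectors. So $Q$ is an orthogonal projector with $Q_{aa}\le\alpha+\beta$.

Fix $p=C_1\log N$, with $C_1\ge3$ so large that

$$4e^{-p}/(\theta\varepsilon)\le N^{-10}.\tag{13}$$

This is possible because $\varepsilon\ge\theta/(10N)$ and $N\ge2$.

**Step 1: clipping.** Take independent copies $(g_a,\delta_a)$ of the coupling in Lemma 4. Put

$$\xi_a=\mathcal S_a(h(g_a)-\rho),\qquad y=P\xi.$$

By (12) and Lemma 5,

$$\mathbb P(|y_a|\ge\theta+u)\le2qe^{-\ell u/\nu}\qquad(u\in\mathbb R).\tag{14}$$

Choose $\nu_0=\nu_0(\rho)>0$ so that $q\le\theta\ell e^{-\ell}/20$ whenever $\nu\le\nu_0$. Set $t=\theta-5\varepsilon$ if $\nu\le\nu_0$, and $t=0$ otherwise. In both cases,

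$$0\le t\le\theta-5\varepsilon,\qquad\theta-t\le C\nu.\tag{15}$$

Define

$$\Gamma(g)_a=\mathrm{sign}(y_a)(|y_a|-t)_+,\qquad\mathcal G=\Gamma(g)-\mathbb E\Gamma(g).$$

The map $\Gamma$ is $\Lambda$-Lipschitz for the Euclidean norm, and $\Lambda=C/\nu$. Moreover,

$$\|y-\Gamma(g)\|_\infty\le t,\qquad\|\mathbb E\Gamma(g)\|_\infty\le\varepsilon.\tag{16}$$

The first bound is immediate. For the second, if $t=0$ then $\Gamma(g)=y$ is centered. Otherwise $\theta-t\le\nu$, and integrating (14) gives $\mathbb E(|y_a|-t)_+\le2qe^\ell\nu/\ell\le\varepsilon$.

**Step 2: few entries reach the clipping level.** Let $m_a=\mathbf 1\{|y_a|\ge t\}$. For a fixed index set $I$, put

$$m(I)=\sum_{a\in I}m_a,\qquad F_I=\Big(\sum_{a\in I}(|y_a|-t+\nu)_+^2\Big)^{1/2}.$$

Then $F_I\ge\nu\sqrt{m(I)}$, and $F_I$ is $\Lambda$-Lipschitz in $g$. By (14) and (15),

$$\mathbb EF_I^2\le|I|\int_0^\infty2u\cdot Cqe^{-\ell u/\nu}\,du\le Cq\nu^2|I|.$$

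Part 1 of Lemma 1 now gives

$$\big\|\sqrt{m(I)}\big\|_{L_p}\le C\big(\sqrt{q|I|}+\nu^{-2}\sqrt p\big).$$

Let $\sigma^2$ be the maximum of $m(I)$ over all horizontal and lateral slices. Let $\sigma_*^2$ be its maximum over all tubes. Taking a maximum of at most $2N$ variables costs a factor $(2N)^{1/p}\le e$ in $L_p$. Hence

$$\|\sigma\|_{L_p}\le C\big(\sqrt{qn_{(1)}n_3}+\nu^{-2}\sqrt p\big),\qquad\|\sigma_*\|_{L_p}\le C\big(\sqrt{qn_3}+\nu^{-2}\sqrt p\big).\tag{17}$$

**Step 3: the spectral norm of the remainder.** At a point where $\Gamma$ is differentiable, its Jacobian $J$ has operator norm at most $\Lambda$. If $m_a=0$, then $\Gamma_a$ vanishes near that point, so row $a$ of $J$ is zero. Thus

$$JJ^T\preceq\Lambda^2\,\mathrm{diag}(m).$$

Let $g'$ be an independent standard Gaussian tensor. Given $g$, the tensor $\Lambda\,m\circ g'$ has the law of $Jg'$ plus an independent centered Gaussian. Part 2 of Lemma 1 and Jensen's inequality therefore give

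$$\mathbb E\|\mathcal G\|^p\le(\pi\Lambda/2)^p\,\mathbb E\|m\circ g'\|^p.\tag{18}$$

Condition on $g$. The real part of any Fourier slice of $m\circ g'$ is a matrix with independent centered Gaussian entries. The variance of entry $(i,j)$ is at most $\sum_km_{ijk}$. The norm of this matrix is $\sigma_*$-Lipschitz in its standardized entries. By parts 1 and 3 of Lemma 1, the norm is at most $C(\sigma+\sigma_*\sqrt p)$ in conditional $L_p$.

The same bound holds for the imaginary part, and the maximum over the $n_3$ slices costs a factor of at most $e$. Combining (17) and (18), and using $p\le C_1n_{(1)}$, we obtain

$$(\mathbb E\|\mathcal G\|^p)^{1/p}\le\frac C\nu\Big(\sqrt{qn_{(1)}n_3}+\sqrt{qn_3p}+\frac p{\nu^2}\Big)\le C\tau.$$

By Markov's inequality, $\|\mathcal G\|\le C_2\tau$ outside an event of probability $e^{-p}$.

**Step 4: the tangent component.** The entry $(Q\mathcal G)_a=\langle Qe_a,\mathcal G\rangle$ is centered and $\Lambda\sqrt{\alpha+\beta}$-Lipschitz in $g$. Hence

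$$\mathbb P(\|Q\mathcal G\|_\infty>\varepsilon)\le2N\exp\Big(-\frac{\varepsilon^2}{2\Lambda^2(\alpha+\beta)}\Big)\le e^{-p}.$$

The last inequality holds because $\varepsilon^2/\Lambda^2$ is a constant multiple of $\nu^4$, and $\alpha+\beta\le c\nu^4/\log N$ with $c$ small enough.

For $\mathcal H$ in the range of $P$, write

$$\langle\xi,\mathcal H\rangle=\langle y,\mathcal H\rangle=\big\langle y-\Gamma(g)+\mathbb E\Gamma(g)+Q\mathcal G,\ \mathcal H\big\rangle+\langle\mathcal G,\Pi(\mathcal H)\rangle.$$

Now use (15), (16) and the bounds on $\|\mathcal G\|$ and $\|Q\mathcal G\|_\infty$. With probability at least $1-2e^{-p}$, all such $\mathcal H$ satisfy

$$\langle\xi,\mathcal H\rangle\le\|\mathcal H\|_\diamond:=(\theta-3\varepsilon)\|\mathcal H\|_1+C_2\tau\|\Pi(\mathcal H)\|_*.\tag{19}$$

**Step 5: return to the Bernoulli variables.** Let $T$ be the unit ball of $\|\cdot\|_\diamond$ in the range of $P$. This set is deterministic and compact. Put

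$$W_0=\sup_{\mathcal H\in T}\sum_a(\delta_a-\rho)(\mathcal S_a\mathcal H_a)_+,$$

$$W_1=\sup_{\mathcal H\in T}\sum_a(\delta_a-\rho)\mathcal S_a\mathcal H_a,\qquad W_2=\sup_{\mathcal H\in T}\langle\xi,\mathcal H\rangle.$$

Since $\|\xi\|_\infty\le1$, we always have $W_2\le2/\theta$. By (19), $W_2\le1$ with probability at least $1-2e^{-p}$. By Lemma 4, $\chi W_1\le\mathbb E[W_2\mid\delta]$. Lemma 3, applied to $\mathcal S\circ T$, and Jensen's inequality yield

$$\mathbb E(\chi W_0-1)_+\le\mathbb E(\chi W_1-1)_+\le\mathbb E(W_2-1)_+\le4e^{-p}/\theta.$$

By Markov's inequality and (13), with probability at least $1-N^{-10}$,

$$W_0\le\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon.$$

Note that $(1+3\varepsilon)(\theta-3\varepsilon)\le\theta-\varepsilon$ and $1+3\varepsilon\le2$. By homogeneity, every $\mathcal H$ in the range of $P$ then satisfies

$$\sum_a(\delta_a-\rho)(\mathcal S_a\mathcal H_a)_+\le(\theta-\varepsilon)\|\mathcal H\|_1+2C_2\tau\|\Pi(\mathcal H)\|_*.$$

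Adding $\rho\sum_a(\mathcal S_a\mathcal H_a)_+\le\rho\|\mathcal H\|_1$ proves (9). ∎

## C Proof of Theorem 2

Work on the event of Lemma 2. Every feasible point has the form $(\mathcal Z_0+\Delta,\ \mathcal E_0-\mathcal H)$ with $\mathcal H=\mathcal A*\Delta$.

*The error term.* For $a\in\Omega$, admissibility gives

$$|(\mathcal E_0)_a-\mathcal H_a|-|(\mathcal E_0)_a|\ge-\mathcal S_a\mathcal H_a=|\mathcal H_a|-2(\mathcal S_a\mathcal H_a)_+.$$

For $a\notin\Omega$, the left side equals $|\mathcal H_a|$. Summing and applying (9),

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge2\varepsilon\|\mathcal H\|_1-C\tau\|\Pi(\mathcal H)\|_*.\tag{20}$$

*The nuclear norm term.* Put

$$\Delta'=\mathcal A^\dagger*\mathcal H,\qquad\Delta^\perp=(\mathcal I-\mathcal Z_0*\mathcal Z_0^\dagger)*\Delta'*(\mathcal I-\mathcal Z_0^\dagger*\mathcal Z_0).$$

The projector $\mathcal A^\dagger*\mathcal A$ maps $\mathcal Z_0+\Delta$ to $\mathcal Z_0+\Delta'$ and does not increase the nuclear norm. The subgradient inequality for the nuclear norm, applied to each Fourier slice, gives

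$$\|\mathcal Z_0+\Delta\|_*\ge\|\mathcal Z_0+\Delta'\|_*\ge\|\mathcal Z_0\|_*+\langle\mathrm{pol}(\mathcal Z_0),\Delta'\rangle+\|\Delta^\perp\|_*.$$

By the definition of $\gamma$, the inner product is at least $-\gamma\|\mathcal H\|_1$.

Corresponding Fourier slices of $\mathcal Z_0$ and $\mathcal L_0$ have the same kernel, so $\mathcal Z_0^\dagger*\mathcal Z_0=\mathcal L_0^\dagger*\mathcal L_0$. Also $\mathcal A*\Delta'=\mathcal H$ and $(\mathcal I-\mathcal L_0*\mathcal L_0^\dagger)*\mathcal A*\mathcal Z_0=0$. Hence

$$\Pi(\mathcal H)=(\mathcal I-\mathcal L_0*\mathcal L_0^\dagger)*\mathcal A*\Delta^\perp.$$

Since $\|\mathcal A\|\le1$, we get $\|\Pi(\mathcal H)\|_*\le\|\Delta^\perp\|_*$. Therefore

$$\|\mathcal Z_0+\Delta\|_*-\|\mathcal Z_0\|_*\ge-\gamma\|\mathcal H\|_1+\|\Pi(\mathcal H)\|_*.\tag{21}$$

*Conclusion.* By (20) and (21), the objective increases by at least

$$(2\lambda\varepsilon-\gamma)\|\mathcal H\|_1+(1-C\lambda\tau)\|\Pi(\mathcal H)\|_*.$$

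With suitable constants in (8), this is at least $\lambda\varepsilon\|\mathcal H\|_1$, which is positive when $\mathcal H\ne0$. When $\mathcal H=0$ and $\Delta\ne0$, the objective increases by (4). ∎

## D Proof of Theorem 3

Taking $C_0$ large ensures that $\log N\le n_{(1)}$ and that $N$ exceeds any prescribed constant.

*Lower bounds.* Let $(\mathcal A,\mathcal L_0)\in\mathfrak C(r,\nu)$. Then $\alpha+\beta\le4r/n_{(2)}$, and (7) gives $\gamma\le2r/\sqrt{n_1n_2}$. Hence

$$\frac{\gamma\tau}{\nu}\le\frac{2r}{\nu^2R}+\frac{2r\log N}{\nu^4n_{(2)}}.$$

So Theorem 2 applies, with $\lambda$ at the upper end of (8), whenever

$$r\le c\min\{\nu^2R,\ \nu^4n_{(2)}/\log N\}.\tag{22}$$

In case 1, the minimum is its first term, which gives the stated bound.

In case 2, the minimum is its second term. This gives the stated bound if $\nu\ge\nu_1:=D/\log N$. If $\nu<\nu_1$, use $\mathfrak C(r,\nu)\subseteq\mathfrak C(r,\nu_1)$. At $\nu_1$ we have $R=\sqrt{n_{(2)}n_1n_2}\ge n_{(2)}$, so (22) again gives the bound.

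*Upper bounds.* Only case 1 needs proof. There $R\le n_{(2)}$, so $e^{D/\nu}\le N$ and $1/\nu\le(\log N)/D$.

Put $b=\lceil1/\nu\rceil$, and let $r$ be the least integer satisfying (5). The estimate $p_b\ge ce^{-Db}/\sqrt b$ gives $r-1\le C\nu^{-5/4}R$. Using the assumption of case 1,

$$rb\le\frac2\nu+C\nu^{-9/4}R\le C\log N+\frac{Cn_{(2)}}{(\log N)^{3/4}}\le n_{(2)}$$

for large $C_0$. Thus Example 1 exists for these $b$ and $r$, and it belongs to $\mathfrak C(r,\nu)$.

Take all signs positive, and let $\mathcal E_0$ be the indicator of $\Omega$. By Theorem 1, recovery fails for every $\lambda$ with probability at least $1-e^{-n_2/4}>1/2$. The classes are nested, so $r_\star\le r-1\le C\nu^{-5/4}R$.

*The exponent.* In the setting of (10), all powers of $\nu$ and of $\log N$ are $n^{o(1)}$. Both cases therefore give

$$\max(r_\star,1)=n^{o(1)}\max\{1,\min(R,n)\}.$$

Since $R=n^{(1-\zeta+\kappa D)/2+o(1)}$, the limit (10) follows. ∎
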